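# The number of cross correlations needed for uniform imaging of sparse sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moscoso, Novikov, Papanicolaou and Tsogka image $M$ sources on $K$ pixels by estimating the diagonal of the lifted unknown and treating the interference terms as noise. Their guarantee for arbitrary phases uses order $M^4$ cross correlations. We ask how far this number can be reduced when one noise-free design must work for all positions and phases. Our lower bounds apply to every algorithm if the correlations are averaged over snapshots with at most $M$ sources each. For a single snapshot they apply to linear threshold rules.

Let $K$ be a large fixed power of $M$, and ignore logarithmic factors. For incoherent, well conditioned arrays with entries of constant modulus, $M^3$ correlations are necessary and sufficient. For nearly orthogonal receivers that see equal fractions of the pixels with constant gain, the best possible number is $M^{5/2}$. For a random product array whose signals may be combined before they are correlated, the number is the least rank of a tensor that approximates matrix multiplication of size about $M$ with relative Frobenius error $1/4$. Hence $M^{\omega+o(1)}$ correlations suffice, where $\omega$ is the exponent of matrix multiplication. Every design needs order $M^2$, and raising this exponent would prove $\omega>2$.

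*Keywords*: quadratic data, coherent sources, dimension reduction, lower bounds, tensor rank

## 1 Introduction

Passive arrays often record products of signals, accumulated over time, instead of the signals themselves [3]. A source vector $\rho\in\mathbb C^K$ produces the signals $b=\mathcal A\rho\in\mathbb C^N$, and the data are entries of

$$B=\mathcal AX\mathcal A^*,\qquad X=\rho\rho^*. \tag{1}$$

Each entry requires a correlator, so the number $\mathcal N$ of recorded entries is a basic cost.

Moscoso, Novikov, Papanicolaou and Tsogka [1] proposed to seek only $\chi=\operatorname{diag}(X)$. They write the data as $d=T\chi+e$, where $e$ comes from the off-diagonal entries of $X$, and absorb $e$ with the Noise Collector of [2]. Their result for arbitrary phases [1, Theorem 4] concerns matrices of coherence $\Delta/\sqrt N$ and $M\le\alpha\sqrt N$ sources. Its proof contains estimates which show that, for small $\alpha$,

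$$\|T^*d-\chi\|_\infty\le\varepsilon\quad\text{for every $M$-sparse $\rho$ with }\|\rho\|_\infty\le1. \tag{2}$$

This uses all $N^2$ correlations, that is, at least order $M^4$. The authors also observe that $O(N)$ correlations are enough in their experiments.

In this paper we study how many correlations a uniform guarantee such as (2) requires. The estimate is linear in $X$, so it survives averaging over snapshots whose sources and phases change. We take these averages as the class of unknowns. The table gives our results for noise-free data and $K=M^7$, up to logarithmic factors.

| Measurements | Necessary | Sufficient |
|---|---|---|
| All pairs of receivers | $M^4$ | $M^4$, by (2) |
| Selected pairs; any incoherent, well conditioned array with unimodular entries | $M^3$ | $M^3$ |
| Selected pairs; nearly orthogonal receivers with equal-sized masks | $M^{5/2}$ | $M^{5/2}$, for a suitable array |
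| Pairs of beams of a random product array | $R(n)$ | $R(n)$ |
| Any design | $M^2$ | $M^{\omega+o(1)}$, for a suitable design |

Here $n$ is of order $M\ln^3K$, and $R(n)$ is the least rank of a tensor that approximates $n\times n$ matrix multiplication with relative Frobenius error $1/4$. The recent bound $\omega\le9/4$ [17] makes the last entry at most $M^{9/4+o(1)}$. The older bound $\omega<2.376$ [16] already puts it below $M^{5/2}$.

The closest earlier results concern deterministic point queries from linear sketches. Nelson, Nguyen and Woodruff [4] estimate every coordinate of a vector $x\in\mathbb R^K$ within $\delta\|x\|_1$ from $O(\delta^{-2}\ln K)$ measurements. The lower bound $\Omega(\delta^{-2})$ is due to Gluskin and to Ganguly [5]; see [4]. Applied to $\operatorname{diag}(X)$ and to $\operatorname{vec}(X)$, these arguments give the exponents $2$ and $4$, and we claim no novelty for those. We know of no earlier bound strictly between them.

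Fewer data suffice under stronger assumptions. A single sparse snapshot is determined by about $M\ln K$ intensities and, with designed measurements, can be recovered efficiently by nonlinear methods [6, 7]. Other results assume that $X$ is sparse or of low rank [8], or diagonal [9]. An average of coherent snapshots need not have any of these properties.

Our constructions borrow the hashing of CountSketch [11] and the spatial smoothing used for coherent sources [12]. Fast matrix multiplication has been used to detect correlations by Valiant [13]. Alman and Zhang [14] showed that tensors which only approximate it can serve that purpose.

Section 2 describes the model and Section 3 states the theorems. Section 4 gives the constructions, and Section 5 concludes. The proofs are in Appendix A.

## 2 Passive array imaging with averaged correlations

### 2.1 Snapshots and scenes

Let $K\ge M\ge3$. A *snapshot* is a vector in

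$$\mathcal S_M=\{\rho\in\mathbb C^K:\ |\operatorname{supp}\rho|\le M,\ \|\rho\|_\infty\le1\}.$$

A *unit snapshot* is one whose nonzero entries have modulus one. A *scene* is a convex combination $X$ of matrices $\rho\rho^*$ with $\rho\in\mathcal S_M$. It describes intermittent sources of which at most $M$ are active at a time. Their phases may be locked to one another, so the interference terms need not average out. We seek the mean powers $\chi_m=X_{mm}$.

### 2.2 Designs

A *design* is a matrix $\mathcal A\in\mathbb C^{N\times K}$, with columns $a_k$, together with a list of $\mathcal N$ pairs $(r,s)$ of receivers. The data $d(X)$ are the corresponding entries $B_{rs}$ in (1).

A *read-out* is a map $f$ from data to $\mathbb R^K$. It has *accuracy* $\varepsilon$ if $\|f(d(X))-\chi\|_\infty\le\varepsilon$ for every scene. We fix $\varepsilon\in(0,1/2)$. For a single snapshot whose nonzero powers exceed $2\varepsilon$, thresholding such a read-out at $\varepsilon$ gives the exact support. The *matched read-out* is the normalized form of $T^*d$:

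$$f_m(d)=\operatorname{Re}\,t_m^*d/\|t_m\|_2^2,\qquad t_m=d(e_me_m^*). \tag{3}$$

Our lower bounds assume much less than accuracy. Call pixel $m$ *ambiguous* if two averages of unit snapshots give identical data, although $m$ is occupied in every snapshot of the first and in none of the second. Then no algorithm estimates $\chi_m$ with error below $1/2$ on all scenes. Moreover, no test $\operatorname{Re}w^*d>\theta$ decides on all single unit snapshots whether $m$ is occupied, since such a test would survive averaging. A design is *resolving* if at least half of the pixels are unambiguous.

Rescaling a row of $\mathcal A$ does not change the information in the data. Discard zero rows and normalize the others so that $K^{-1}\sum_k|a_{rk}|^2=1$. With this normalization, put

$$\Gamma=\frac{\mathcal A\mathcal A^*}{K},\qquad \lambda=\lambda_{\min}(\Gamma),\qquad \mu_q=\max_r\frac1K\sum_k|a_{rk}|^q .$$

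Unimodular entries, which idealize far-field Green's functions, give $\mu_1=\mu_4=1$. If every receiver sees a fraction $1/w$ of the pixels with constant gain, then $\mu_1=w^{-1/2}$ and $\mu_4=w$.

## 3 The number of cross correlations

Constants $c,C>0$ may change from line to line. They are absolute in Theorem 1 and may depend on $\varepsilon$ elsewhere.

### 3.1 Lower bounds

**Theorem 1.** *Let $K\ge M^2$. Every resolving design has the following properties.*

*(i) $\operatorname{rank}\mathcal A\ge cM^2$ and $\mathcal N\ge cM^2$. If all pairs are recorded, then $\mathcal N\ge cM^4$.*

*(ii) $\mathcal N\ge c\,\lambda^2M^3/\mu_4$.*

*(iii) If $\sum_{s\ne r}|\Gamma_{rs}|\le1/2$ for every $r$, then*

$$\mathcal N\ge c\min\Big\{K,\ \frac{M^{5/2}}{\mu_1\sqrt{\mu_4}}\Big\}.$$

An informal count explains the exponents. With unimodular entries, each of the $M^2$ interference terms leaks into a pixel with amplitude about $\mathcal N^{-1/2}$. Random phases give a total of $M\mathcal N^{-1/2}$, whereas the worst choice of $M$ phases gives $M^{3/2}\mathcal N^{-1/2}$. Masks divide this leakage by $\sqrt w$. They also let all sources crowd into the view of one pair of receivers, which produces an error $M^2w/\mathcal N$. The two requirements balance at $w=\sqrt M$.

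### 3.2 Subsampling and masks

**Theorem 2.** *Suppose $|a_{rk}|=1$ for all $r,k$, and $|a_k^*a_l|\le\Delta\sqrt N$ for $k\ne l$. Let $M\le\varepsilon\sqrt N/(10\Delta)$. Draw $\mathcal N\ge CM^3\ln K$ pairs independently and uniformly. With probability at least $1-1/K$, the matched read-out has accuracy $\varepsilon$.*

For these arrays, Theorems 1(ii) and 2 agree up to a factor $\ln K$ whenever $K\ge M^2$ and $\lambda$ is bounded below.

For example, let $N$ be a large prime and take the $K=N^2$ chirps $a_{r,(j,l)}=e^{2\pi\mathrm i(jr^2+lr)/N}$. Here $\Delta=1$ and $\Gamma=I$. At $M=\lfloor\varepsilon\sqrt N/10\rfloor$, the required number of correlations lies between $cN^{3/2}$ and $CN^{3/2}\ln N$. Thus (2) survives a polynomial amount of subsampling, but it cannot hold with $O(N)$ correlations. This does not conflict with the experiments of [1], which do not test the worst phases.

**Theorem 3.** *There is a design with entries in $\{0,\pm1\}$ and $\mathcal N\le CM^{5/2}\ln K$ whose matched read-out has accuracy $\varepsilon$. If $K\ge M^7$ and $K$ is large enough, the design can also be chosen to satisfy the hypothesis of Theorem 1(iii), with $\mu_1\sqrt{\mu_4}\le2$.*

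So the exponent $5/2$ is optimal in that class, and the factor $\mu_4$ in Theorem 1(ii) cannot be dropped. Remark 1 in Section 4.1 shows that the factor $\lambda^2$ cannot be dropped either.

### 3.3 Beamforming and matrix multiplication

We now allow signals to be combined before they are multiplied. A *beam correlation* is a number $g^*Bh$ with $g,h\in\mathbb C^N$. A list of beam correlations is a design whose rows lie in the row space of $\mathcal A$.

The *product array* has $N=n^2$ receivers and columns

$$a_k=\alpha_k\otimes\beta_k,\qquad \alpha_k,\beta_k\in\mathbb C^n,$$

where all entries of all $\alpha_k,\beta_k$ are independent and uniform on the unit circle. It idealizes an array made of translates of one subarray.

The matrix multiplication tensor is

$$\mathsf M_n[(i,h),(i',j),(h',j')]=\delta_{ii'}\delta_{hh'}\delta_{jj'},\qquad \|\mathsf M_n\|_F^2=n^3 .$$

Let $R(n)$ be the least rank of a complex tensor $S$ with $\|S-\mathsf M_n\|_F\le\frac14n^{3/2}$. Then $R(n)\le n^3$ and, by the definition of $\omega$, $R(n)\le n^{\omega+o(1)}$.

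**Theorem 4.** *There are constants $C_1$ and $M_0$, depending only on $\varepsilon$, such that the following holds. Let*

$$M\ge M_0,\qquad M^5\le K\le\exp(M^{1/20}),\qquad n=2\lceil C_1M\ln^3K\rceil .$$

*With probability at least $1-1/K$, the product array has these properties.*

*(i) There are at most $CR(n)\ln^2K$ beam correlations that admit a linear read-out of accuracy $\varepsilon$.*

*(ii) Every resolving list of beam correlations has at least $cR(n)/\ln^9K$ members.*

*(iii) Every resolving list of plain correlations $B_{rs}$ has at least $cM^3$ members.*

Let $K=M^\sigma$ with $\sigma\ge5$ fixed. Beamforming then lowers the count from $M^3$ to at most $M^{\omega+o(1)}$. In particular, a lower bound $M^{2+\delta}$ for all designs would imply $\omega\ge2+\delta$. For this array, a uniform guarantee with $N^{1+o(1)}$ beam correlations is possible if and only if $R(n)\le n^{2+o(1)}$ along these values of $n$.

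Each $g^*Bh$ is a linear combination of the four intensities $(g+\mathrm i^ph)^*B(g+\mathrm i^ph)$, $p=0,\dots,3$. Part (i) therefore also holds for intensity-only data.

## 4 Algorithmic implementation

All our read-outs are linear. Once their coefficients are stored, they cost $O(\mathcal NK)$ operations, the price of one multiplication by $T^*$. We do not analyze the $\ell_1$ program of [1].

### 4.1 The masked array

Put $w=\lceil\sqrt M\rceil$ and $D=\lceil CM^2\ln K\rceil$. For $i\le D$ and $k\le K$, draw independently a uniform label $h_i(k)\in\{1,\dots,w\}$ and two random signs $s_i(k),s_i'(k)$. For each $i\le D$ and $j\le w$, form

$$b_{ij}=\sum_{k:\,h_i(k)=j}s_i(k)\rho_k,\qquad b'_{ij}=\sum_{k:\,h_i(k)=j}s'_i(k)\rho_k ,$$

and record $b_{ij}\overline{b'_{ij}}$. Then $\mathcal N=Dw$, and the matched read-out is

$$f_m=\frac1D\operatorname{Re}\sum_{i=1}^D s_i(m)s_i'(m)\,b_{i,h_i(m)}\overline{b'_{i,h_i(m)}}. \tag{4}$$

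**Remark 1.** Unimodular entries can imitate the masks, by a device used in [16]. Behrend's construction [15] gives an integer $H=w^{1+o(1)}$ and integers $z_1,\dots,z_w\in[1,H/2]$ such that $z_a+z_b=2z_c$ only for $a=b=c$. For $i\le D$ and $j\in\mathbb Z_H$, correlate the two receivers with entries

$$s_i(k)e^{2\pi\mathrm i\,jz_{h_i(k)}/H}\qquad\text{and}\qquad s_i'(k)e^{-2\pi\mathrm i\,jz_{h_i(k)}/H}.$$

In the matched read-out, averaging over $j$ keeps the term $\rho_k\bar\rho_l$ exactly when $z_{h_i(k)}+z_{h_i(l)}=2z_{h_i(m)}$. This means $h_i(k)=h_i(l)=h_i(m)$, so the result is again (4). Hence a unimodular, but singular, array achieves $\mathcal N\le M^{5/2+o(1)}\ln K$.

### 4.2 The product array

Put $\nu=n/2$. In this subsection and in Section A.5, $\alpha_k$ and $\gamma_k$ denote the two halves of the original $\alpha_k$, and $\beta_k$ denotes the first half of the original $\beta_k$. The signal $b$ contains the two $\nu\times\nu$ blocks

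$$Y=\sum_k\rho_k\alpha_k\beta_k^{\mathsf T},\qquad Y'=\sum_k\rho_k\gamma_k\beta_k^{\mathsf T}.$$

Spatial smoothing forms $YY'^*$, and steering towards pixel $m$ gives

$$\nu^{-3}\alpha_m^*YY'^*\gamma_m=\sum_{k,l}\rho_k\bar\rho_l\,\frac{\alpha_m^*\alpha_k}{\nu}\,\frac{\beta_l^*\beta_k}{\nu}\,\frac{\gamma_l^*\gamma_m}{\nu}. \tag{5}$$

For distinct $m,k,l$, all three fractions are of order $\nu^{-1/2}$. The leakage is therefore of order $\nu^{-3/2}$, and $\nu$ only needs to be slightly larger than $M$.

The usual formula for $YY'^*$ uses $\nu^3$ plain correlations. A bilinear algorithm for matrix multiplication uses fewer products, and each of them is a beam correlation. Section A.5 shows that an approximate algorithm is enough.

## 5 Conclusions

For uniform, noise-free imaging of averaged scenes, the $M^4$ correlations behind (2) can be reduced to $M^3\ln K$ for every sufficiently incoherent unimodular array. If the array is well conditioned, only the logarithm can be improved. Equal-sized masks on nearly orthogonal receivers bring the optimal exponent to $5/2$. With beamforming on a product array, the problem is equivalent, up to logarithmic factors, to approximating the matrix multiplication tensor.

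We have not determined the exponent for unrestricted designs, which lies between $2$ and $\omega$. The read-outs of Theorems 2 and 3 average data with weights of modulus one, so an error of at most $\delta$ in each correlation changes them by at most $\delta$. We claim no such stability for Theorem 4.

## Appendix A. Proofs of the theorems

We write $\|\cdot\|$ for the operator norm. Besides the inequalities of Hoeffding, Khintchine and Paley–Zygmund, we use the following standard facts. In (F2)–(F4), the random vectors and matrices have independent entries that are uniform on the unit circle.

- **(F1)** Bernstein's inequality [21, Theorem 2.10]. Let $Z_1,\dots,Z_D$ be i.i.d. and real, with $\mathbb E|Z_1|^q\le\frac12q!\,v\,b^{q-2}$ for all integers $q\ge2$. Their average differs from its mean by more than $x$ with probability at most $2\exp(-Dx^2/(2v+2bx))$.
- **(F2)** The Hanson–Wright inequality [18]. For independent $\xi,\xi'$, we have $|\xi^{\mathsf T}F\bar\xi'|\le C(\|F\|_F\sqrt t+\|F\|t)$ with probability at least $1-Ce^{-t}$.
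- **(F3)** For fixed $p\times p$ matrices $H_i$, $p\ge2$, we have $\mathbb E\|\sum_i\xi_iH_i\|^2\le C\ln p\,\max\{\|\sum_iH_iH_i^*\|,\|\sum_iH_i^*H_i\|\}$ [19].
- **(F4)** A random $\nu\times M$ matrix has norm at most $C(\sqrt\nu+\sqrt M+u)$ with probability at least $1-4e^{-u^2}$ [20, Theorem 4.4.5].
- **(F5)** The matrix Chernoff bound [19]. Let $v_1,\dots,v_K\in\mathbb C^p$ be i.i.d., with $\mathbb Ev_1v_1^*=I$ and $\|v_1\|_2^2=p$. The eigenvalues of $K^{-1}\sum_kv_kv_k^*$ lie in $[1/2,3/2]$ with probability at least $1-2pe^{-cK/p}$.

We also use the polarization identity

$$x^*Qy=\sum_{p=0}^3\mathrm i^{-p}z_p^*Qz_p,\qquad z_p=\tfrac12(x+\mathrm i^py). \tag{6}$$

### A.1 Two lemmas

The first lemma begins with the separation argument familiar from optimal recovery; see [10]. Put $L=\lfloor(M-1)/2\rfloor\ge M/4$. The convex hull of $\mathcal S_L$ is

$$\mathcal P=\{x\in\mathbb C^K:\ \|x\|_\infty\le1,\ \|x\|_1\le L\}.$$

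**Lemma 1.** *Let $K\ge M^2$, let the rows of $\mathcal A$ be normalized, and let the data be $\operatorname{tr}(V_eB)$, $e=1,\dots,\mathcal N$. If pixel $m$ is unambiguous, there is a Hermitian $W_m\in\operatorname{span}\{V_e,V_e^*\}$ such that $Q=\mathcal A^*W_m\mathcal A$ satisfies*

$$Q_{mm}=1,\qquad |x^*Qy|\le32,\qquad \|Qy\|_2^2\le CK/M^2\qquad(x,y\in\mathcal P), \tag{7}$$

*and*

$$\lambda^2\|W_m\|_F^2\le CM^{-3}. \tag{8}$$

**Proof.** Let $\mathcal U_1$ and $\mathcal U_0$ be the sets of unit snapshots in which $m$ is occupied and empty, respectively. The convex hulls of their data are compact and disjoint, so a real linear functional separates them strictly. As $B$ is Hermitian, this functional is $\operatorname{tr}(W_mB)$ with $W_m$ of the stated form. Thus

$$\rho^*Q\rho>\sigma^*Q\sigma\qquad(\rho\in\mathcal U_1,\ \sigma\in\mathcal U_0).$$

Taking $\rho=e_m$ and $\sigma=0$ gives $Q_{mm}>0$, and we rescale so that $Q_{mm}=1$. Then $\sigma^*Q\sigma<1$ on $\mathcal U_0$.

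Suppose $\sigma\in\mathcal U_0$ has at most $M-1$ sources. Comparing $e^{\mathrm i\phi}e_m+\sigma$ with $0$ for every $\phi$ gives

$$1-2|(Q\sigma)_m|+\sigma^*Q\sigma>0.$$

Hence $|\sigma^*Q\sigma|<1$ and $|(Q\sigma)_m|<1$. It follows that $|\rho^*Q\rho|\le4$ for every unit snapshot with at most $M-1$ sources.

Now let $z\in\mathcal S_{M-1}$. Choose a random $\zeta$ with the same support, with independent unimodular entries there, and with $\mathbb E\zeta=z$. Let $\zeta'$ keep each $k\in\operatorname{supp}z$ with probability $1-|z_k|^2$, with independent uniform phases. Then

$$zz^*=\mathbb E\zeta\zeta^*-\mathbb E\zeta'\zeta'^*,$$

so $|z^*Qz|\le8$. By (6), $|x^*Qy|\le32$ for $x,y\in\mathcal S_L$. By convexity, the same holds on $\mathcal P$.

Consequently, for $y\in\mathcal P$ the $L$ largest moduli of the entries of $Qy$ sum to at most $32$. Every other entry has modulus at most $32/L$. Thus $\|Qy\|_2^2\le32^2(1+K/L^2)\le CK/M^2$, which completes (7).

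Finally, let $y$ have $L$ uniformly chosen positions and independent uniform phases. Then $\mathbb E\|Qy\|_2^2=(L/K)\|Q\|_F^2$, so $\|Q\|_F^2\le CK^2/M^3$. Since

$$\|Q\|_F^2=K^2\operatorname{tr}(W_m\Gamma W_m\Gamma)\ge K^2\lambda^2\|W_m\|_F^2,$$

we obtain (8). $\square$

**Lemma 2.** *There is a set $\mathcal Z\subset\mathcal S_M$ with $|\mathcal Z|\le K^{12M}$ such that, for every Hermitian $H$,*

$$\sup_{\rho\in\mathcal S_M}|\rho^*H\rho|\le2\max_{\rho\in\mathcal Z}|\rho^*H\rho|.$$

**Proof.** On each set of $M$ pixels, take all vectors whose entries lie in a $1/16$-net of the unit disc with at most $33^2$ points. This gives at most $K^M33^{2M}\le K^{12M}$ vectors. Let $h$ be the supremum on the left. By (6), $|x^*Hy|\le4h$ when $x,y\in\mathcal S_M$ are supported in a common set of $M$ pixels. Moving $\rho$ to a nearest net point therefore changes $\rho^*H\rho$ by at most $2\cdot4h/16=h/2$. $\square$

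For a linear read-out, $f_m-|\rho_m|^2$ is a Hermitian form in $\rho$. Accuracy $\varepsilon$ on all scenes thus follows from an error of at most $\varepsilon/2$ for all $m$ and all $\rho\in\mathcal Z$. From now on,

$$t=15M\ln K .$$

A failure probability of $2e^{-t}$ for each pair $(m,\rho)$ then sums to at most $2K^{1-3M}\le1/K$.

### A.2 Proof of Theorem 1

Normalize the rows, and let $U$ be the set of unambiguous pixels, so $|U|\ge K/2$. For $m\in U$, the matrix $W_m$ of Lemma 1 is supported on the set $E$ of recorded pairs and their transposes. We have $|E|\le2\mathcal N$.

(i) Let $P$ be the orthogonal projection onto the range of $\mathcal A^*$. The vector $q=Qe_m$ lies in this range. By (7),

$$1=|(Pe_m)^*q|^2\le P_{mm}\,CK/M^2 .$$

Summing over $U$ gives $\operatorname{rank}\mathcal A\ge cM^2$. After deleting unused rows we have $N\le2\mathcal N$. If all pairs are recorded, then $\mathcal N=N^2$. The remaining claims follow.

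(ii) We may assume $\lambda>0$. Since $a_m^*W_ma_m=1$, the Cauchy–Schwarz inequality and (8) give

$$1\le\frac{C}{\lambda^2M^3}\sum_{(r,s)\in E}|a_{rm}|^2|a_{sm}|^2 .$$

Sum over $m\in U$ and use $\sum_m|a_{rm}|^2|a_{sm}|^2\le K\mu_4$.

(iii) The hypothesis gives $\lambda\ge1/2$ and, by the Neumann series, $\|\Gamma^{-1}e_r\|_1\le2$. The vector $x_r=K^{-1}\mathcal A^*\Gamma^{-1}e_r$ satisfies

$$\mathcal Ax_r=e_r,\qquad \|x_r\|_1\le2\mu_1,\qquad \|x_r\|_\infty\le2K^{-1/2},$$

where the last bound uses $|a_{sk}|\le\sqrt K$. Hence $x_r/\theta\in\mathcal P$ for $\theta=2\max\{\mu_1/L,K^{-1/2}\}$. By (7),

$$|(W_m)_{rs}|=|x_r^*Qx_s|\le32\theta^2 .$$

Summing $a_m^*W_ma_m=1$ over $U$ and using $\sum_m|a_{rm}a_{sm}|\le K$, we get $K/2\le64\theta^2\mathcal NK$.

So either $\mathcal N\ge cK$ or $\mathcal N\ge cM^2/\mu_1^2$. In the second case, multiplying by the bound in (ii) gives $\mathcal N^2\ge cM^5/(\mu_1^2\mu_4)$. $\square$

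### A.3 Proof of Theorem 2

Fix $m$ and $\rho\in\mathcal S_M$. The read-out is the average of $\mathcal N$ independent copies of

$$Z=\operatorname{Re}\big(\bar a_{rm}a_{sm}b_r\bar b_s\big),\qquad \mathbb EZ=|a_m^*b/N|^2 .$$

Since $|a_m^*b/N-\rho_m|\le M\Delta/\sqrt N\le\varepsilon/10$, the bias is at most $\varepsilon/4$. Also

$$|Z|\le M^2,\qquad \mathbb EZ^2\le(\|b\|_2^2/N)^2\le(M+M^2\Delta/\sqrt N)^2\le4M^2 .$$

By (F1), a deviation larger than $\varepsilon/4$ has probability at most $2\exp(-c\mathcal N/M^2)\le2e^{-t}$. Lemma 2 completes the proof. $\square$

### A.4 Proof of Theorem 3

Use the design of Section 4.1, and fix $m$ and $\rho\in\mathcal S_M$. The terms in (4) are independent copies of $Z=(\rho_m+\xi)\overline{(\rho_m+\xi')}$, where

$$\xi=\sum_{k\ne m,\ h(k)=h(m)}s(m)s(k)\rho_k$$

and $\xi'$ is defined in the same way with $s'$.

Let $\ell\le M$ be the number of nonzero terms in this sum. Given $h$, the variables $\xi$ and $\xi'$ are independent and centered, so $\mathbb EZ=|\rho_m|^2$. Khintchine's inequality gives

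$$\mathbb E\big(|Z|^q\mid h\big)\le\big(Cq(1+\ell)\big)^q .$$

The variable $\ell$ is binomial with mean at most $M/w\le\sqrt M$, so $\mathbb E(1+\ell)^2\le CM$. Therefore

$$\mathbb E|Z|^q\le(Cq)^q(2M)^{q-2}\,\mathbb E(1+\ell)^2\le q!\,C^qM^{q-1}\qquad(q\ge2).$$

Thus (F1) applies with $v,b\le CM$. An error larger than $\varepsilon/2$ has probability at most $2\exp(-cD/M)\le2e^{-t}$. By Lemma 2, the read-out has accuracy $\varepsilon$ with probability at least $1-1/K$.

Now let $K\ge M^7$ be large. There are $N=2Dw\le K$ rows. The inner product of two distinct rows is a sum of $K$ independent centered terms bounded by one. By Hoeffding's inequality, with probability at least $1-1/K$, all these inner products have modulus at most $C\sqrt{K\ln K}$, and every row has between $K/(2w)$ and $2K/w$ nonzero entries.

After normalization, $\mu_1\le\sqrt{2/w}$ and $\mu_4\le2w$. Moreover,

$$\sum_{s\ne r}|\Gamma_{rs}|\le CNw\sqrt{\frac{\ln K}{K}}\le\frac{CM^3\ln^{3/2}K}{\sqrt K}\le\frac12 .$$

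Both events hold together with positive probability. $\square$

### A.5 Proof of Theorem 4(i)

Except for $C_1$, the constants in this subsection are absolute. For a tensor $S$ of the same shape as a matrix multiplication tensor, put

$$\sigma(S)=\sum_{i,h,j}S[(i,h),(i,j),(h,j)].$$

*Step 1: a tensor with bounded flattenings.* Take a tensor that attains $R(n)$, and halve each of the ranges of $i,h,j$. This produces eight subtensors with disjoint sets of entries, each approximating $\mathsf M_\nu$. Their squared errors sum to at most $n^3/16$. So one of them, $S_0$, satisfies

$$\operatorname{rank}S_0\le R(n),\qquad \|S_0-\mathsf M_\nu\|_F\le\tfrac14\nu^{3/2},\qquad \|S_0\|_F^2\le2\nu^3 .$$

View $S_0$ as a matrix whose rows are indexed by its second factor. Let $P_2$ project onto the left singular vectors with singular value greater than $8\sqrt\nu$. Then $\operatorname{rank}P_2\le\nu^2/32$. The same flattening of $\mathsf M_\nu$ has all its singular values equal to $\sqrt\nu$, so $\|P_2\mathsf M_\nu\|_F^2\le\nu^3/32$.

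Define $P_3$ in the same way for the third factor, and put $S=(I-P_2)(I-P_3)S_0$. Then

$$\|S-\mathsf M_\nu\|_F\le\Big(\frac14+\frac2{\sqrt{32}}\Big)\nu^{3/2}\le\frac34\nu^{3/2}.$$

Let $S_{ih}$ be the $\nu^2\times\nu^2$ slices of $S$ along the first factor. We have $\operatorname{rank}S\le R(n)$ and

$$\operatorname{Re}\sigma(S)\ge\frac{\nu^3}4,\qquad \|S\|_F^2\le2\nu^3,\qquad \Big\|\sum_{i,h}S_{ih}S_{ih}^*\Big\|,\ \Big\|\sum_{i,h}S_{ih}^*S_{ih}\Big\|\le64\nu. \tag{9}$$

*Step 2: the read-out.* Regard $Y$ and $Y'$ as vectors in $\mathbb C^{\nu^2}$, and define

$$F_m=\nu^{-3}\sum_{i,h}\bar\alpha_{mi}\gamma_{mh}S_{ih},\qquad \Phi_m(\rho)=Y^{\mathsf T}F_m\overline{Y'},\qquad c_m=\Phi_m(e_m).$$

For $S=\mathsf M_\nu$, the form $\Phi_m$ is (5). A rank decomposition of $S$ expresses all the $\Phi_m$ as linear combinations of the same $R(n)$ or fewer beam correlations.

By (9), $\operatorname{Re}\mathbb Ec_m=\nu^{-3}\operatorname{Re}\sigma(S)\ge1/4$ and $\mathbb E\|F_m\|_F^2\le2\nu^{-3}$.

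Given $\gamma_m$, put $H_i=\sum_h\gamma_{mh}S_{ih}$. The Cauchy–Schwarz inequality gives $H_iH_i^*\preceq\nu\sum_hS_{ih}S_{ih}^*$, and similarly for $H_i^*H_i$. Thus (F3) and (9) give

$$\mathbb E\|F_m\|^2\le C\nu^{-4}\ln K .$$

Since $|c_m|\le\nu^2\|F_m\|$, we also have $\mathbb E|c_m|^2\le C\ln K$. The Paley–Zygmund inequality yields $\mathbb P(|c_m|\ge1/8)\ge c/\ln K$. Combining this with Markov's inequality, we find that the event

$$|c_m|\ge\tfrac18,\qquad \|F_m\|_F^2\le C\nu^{-3}\ln K,\qquad \|F_m\|\le C\nu^{-2}\ln K \tag{10}$$

has probability at least $c/(2\ln K)$. It depends only on $\alpha_m,\beta_m,\gamma_m$.

Now make $J=\lceil C\ln^2K\rceil$ copies of the construction. For each copy, draw three new vectors of independent uniform phases. Multiply all $\alpha_k$ entrywise by the first, all $\beta_k$ by the second, and all $\gamma_k$ by the third. This multiplies the entries of $Y$ and $Y'$ by known phases, so the beams of a copy are beams of the original array.

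Each copy has the law of the original array. For fixed $m$, the $J$ triples $(\alpha_m,\beta_m,\gamma_m)$ are independent. Hence, with probability at least $1-K^{-2}$, every pixel has a copy in which (10) holds. We use such a copy and set $f_m=\operatorname{Re}(\Phi_m/c_m)$. In total there are at most $JR(n)$ beam correlations.

*Step 3: the interference.* By (F4) and a union bound, with probability at least $1-K^{-2}$, every matrix formed by at most $M$ of the vectors $\beta_k$ has norm at most $C\sqrt\nu$. This event is the same for all copies.

Fix a copy, a pixel $m$ and $\rho\in\mathcal S_M$. Condition on all $\beta_k$ and on $\alpha_m,\gamma_m$, and assume that this event and (10) hold. Then

$$Y=\rho_m\,\alpha_m\otimes\beta_m+\Lambda\xi,\qquad Y'=\rho_m\,\gamma_m\otimes\beta_m+\Lambda\xi' .$$

Here $\xi$ and $\xi'$ list the entries of $\alpha_k$ and $\gamma_k$ for $k\in\operatorname{supp}\rho\setminus\{m\}$. They are independent. The matrix $\Lambda$ is fixed, and $\|\Lambda\|\le C\sqrt\nu$.

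The difference $\Phi_m(\rho)-c_m|\rho_m|^2$ consists of a linear form in $\xi$, a linear form in $\bar\xi'$, and the bilinear form $\xi^{\mathsf T}\Lambda^{\mathsf T}F_m\bar\Lambda\bar\xi'$. The coefficient vectors of the linear forms have length at most $C\nu^{3/2}\|F_m\|$. By Hoeffding's inequality and (F2), with probability at least $1-Ce^{-t}$,

$$\begin{aligned}|\Phi_m(\rho)-c_m|\rho_m|^2|&\le C\nu^{3/2}\|F_m\|\sqrt t+C\nu\big(\|F_m\|_F\sqrt t+\|F_m\|t\big)\\&\le C\ln K\,\sqrt{t/\nu}\le C/\sqrt{C_1}.\end{aligned}$$

Choose $C_1$ so that the last quantity is at most $\varepsilon/16$. Then $|f_m-|\rho_m|^2|\le\varepsilon/2$.

The union bound over copies, pixels and $\rho\in\mathcal Z$ costs $CJK^{1-3M}\le K^{-2}$. By Lemma 2, part (i) holds with probability at least $1-3K^{-2}$. $\square$

### A.6 Proof of Theorem 4(ii) and (iii)

We return to the full vectors $\alpha_m,\beta_m\in\mathbb C^n$, and write $\langle\cdot\rangle$ for the average over the $K$ pixels. Consider the following functions of $m$:

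$$\phi_{ih}(m)=\bar\alpha_{mi}\alpha_{mh}\ \ (i\ne h),\qquad \psi_{jj'}(m)=\bar\beta_{mj}\beta_{mj'}\ \ (j\ne j'),\qquad \phi_{ih}\psi_{jj'} .$$

There are at most $n^4$ of them. They are unimodular and orthonormal in expectation. The assumptions give $K/n^4\ge cM^{2/5}$ and $\ln K\le M^{1/20}$.

Apply (F5) to this family and to the columns $a_m$. With probability at least $1-K^{-2}$, we obtain $\lambda\ge1/2$ and the Bessel inequality

$$\sum_\varphi|\langle F\varphi\rangle|^2\le2\langle|F|^2\rangle \tag{11}$$

for every function $F$ of $m$, where $\varphi$ runs over the family. On this event, part (iii) follows from Theorem 1(ii).

Take a resolving list of $\mathcal N$ beam correlations. Let $W_m$ be given by Lemma 1 at the unambiguous pixels, and put $W_m=0$ elsewhere. Then

$$W_m=\sum_{e=1}^{2\mathcal N}w_e(m)V_e,\qquad \|W_m\|_F\le CM^{-3/2},\qquad \langle a_m^*W_ma_m\rangle\ge\tfrac12, \tag{12}$$

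where the $V_e$ are fixed matrices of rank at most one. Split

$$\langle a_m^*W_ma_m\rangle=\sum_{i,j,h,j'}\big\langle W_m[(i,j),(h,j')]\,\bar\alpha_{mi}\alpha_{mh}\bar\beta_{mj}\beta_{mj'}\big\rangle$$

into four parts, according to whether $i=h$ and whether $j=j'$.

The part with $i=h$ and $j=j'$ is $\langle\operatorname{tr}W_m\rangle$. Its modulus is at most $CnM^{-3/2}$, which is below $1/8$ for $M\ge M_0$.

Next consider $i\ne h$ and $j\ne j'$. As functions of $m$, all entries of $W_m$ lie in a space of dimension at most $2\mathcal N$. Let $\Pi$ be the orthogonal projection onto this space. Applying (11) to an orthonormal basis of the space gives $\sum_\varphi\langle|\Pi\bar\varphi|^2\rangle\le4\mathcal N$. By the Cauchy–Schwarz inequality, this part has modulus at most

$$\langle\|W_m\|_F^2\rangle^{1/2}\sqrt{4\mathcal N}\le C\sqrt{\mathcal N/M^3}.$$

If this exceeds $1/8$, then $\mathcal N\ge cM^3\ge c(M/n)^3R(n)$, and (ii) follows.

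Otherwise, one of the two remaining parts has modulus at least $1/8$. By the symmetry between $\alpha$ and $\beta$, we may assume that it is the part with $i\ne h$ and $j=j'$. Define

$$S[(i,h),(i',j),(h',j')]=\big\langle\phi_{ih}(m)\,W_m[(i',j),(h',j')]\big\rangle\qquad(i\ne h),$$

and set the entries with $i=h$ to zero. The part in question equals $\sigma(S)$. By (11) and (12),

$$\operatorname{rank}S\le2\mathcal N,\qquad \|S\|_F^2\le CM^{-3},\qquad |\sigma(S)|\ge\tfrac18 .$$

Rescale $S$ so that $\sigma(S)=n^3$. Then $\|S\|_F^2\le Cn^6/M^3$.

Draw three independent uniform signed permutations. Apply the first to both $i$ and $i'$, the second to both $h$ and $h'$, and the third to both $j$ and $j'$. The resulting tensor has the same rank and norm as $S$. Its expectation is $\mathsf M_n$: the signs cancel the entries outside the support of $\mathsf M_n$, and the permutations average the others to $\sigma(S)/n^3=1$.

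The average of $J$ independent copies therefore has expected squared distance at most $\|S\|_F^2/J$ from $\mathsf M_n$. This is at most $n^3/16$ for $J=\lceil C(n/M)^3\rceil$. Hence

$$R(n)\le2J\mathcal N\le C\mathcal N\ln^9K,$$

which proves (ii). Together with Section A.5, the total probability of failure is at most $4K^{-2}\le1/K$. $\square$

## References

[1] M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Fast signal recovery from quadratic measurements, arXiv:2010.07012 (2020).

[2] M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, The Noise Collector for sparse recovery in high dimensions, *Proc. Natl. Acad. Sci. USA* 117 (2020).

[3] J. Garnier and G. Papanicolaou, *Passive Imaging with Ambient Noise*, Cambridge University Press, 2016.

[4] J. Nelson, H. L. Nguyen and D. P. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, arXiv:1206.5725 (2012).

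[5] S. Ganguly, Lower bounds on frequency estimation of data streams, *Proc. CSR* (2008).

[6] Y. C. Eldar and S. Mendelson, Phase retrieval: stability and recovery guarantees, *Appl. Comput. Harmon. Anal.* 36 (2014).

[7] M. Iwen, A. Viswanathan and Y. Wang, Robust sparse phase retrieval made easy, *Appl. Comput. Harmon. Anal.* 42 (2017).

[8] Y. Chen, Y. Chi and A. J. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming, *IEEE Trans. Inf. Theory* 61 (2015).

[9] P. Pal and P. P. Vaidyanathan, Pushing the limits of sparse support recovery using correlation information, *IEEE Trans. Signal Process.* 63 (2015).

[10] D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).

[11] M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, *Proc. ICALP* (2002).

[12] T.-J. Shan, M. Wax and T. Kailath, On spatial smoothing for direction-of-arrival estimation of coherent signals, *IEEE Trans. Acoust. Speech Signal Process.* 33 (1985).

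[13] G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *J. ACM* 62 (2015).

[14] J. Alman and H. Zhang, Generalizations of matrix multiplication can solve the light bulb problem, *Proc. FOCS* (2023).

[15] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* 32 (1946).

[16] D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, *J. Symbolic Comput.* 9 (1990).

[17] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, October 2026. See also M. L. Doğan, V. Lysikov, K. Sakabe and M. Walter, Tensor value and the 9/4 bound for matrix multiplication, arXiv:2611.09716.

[18] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013).

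[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
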